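# Local Laws for Neural Networks with Bias, from One Hidden Layer to Polynomial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectrum of the random feature matrix $Y=f(WX/\sqrt{n_0}+B)$ and of its multilayer analogue. The data and the weights have general i.i.d. entries, $B$ is a rank-one bias, and $f$ may be discontinuous. Without bias, Piccolo and Schröder obtained a quartic equation for the Stieltjes transform at width $n$, with error $n^{-\delta}$ for $\Im z>n^{-1/4+\epsilon}$. Away from the origin we reach the optimal scale $\Im z\ge n^{-1+\epsilon}$, with error $n^{-1/2}+(n\Im z)^{-1}$ up to a factor $n^{o(1)}$. With bias, we show that the quartic equation fails in general, and we prove a bulk local law with the same error for the correct system. Our main result is that these errors do not accumulate with the depth. In the chaotic phase, the global law holds with the optimal rate $n^{-1/2+o(1)}$ in all of the first $n^D$ layers, for any $D$. After $(\log n)^2$ layers the spectrum obeys a stationary law, down to the optimal scale in the bulk.

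## 1 Introduction

The training and the performance of a neural network depend on how its layers distort the data. At random initialisation, this distortion is measured by the spectrum of a non-linear random matrix. Given $m$ samples, stored as the columns of $X\in\mathbb R^{n_0\times m}$, a fully-connected network computes
$$Y^{(0)}=X,\qquad Y^{(l+1)}=f\Big(\frac{W^{(l)}Y^{(l)}}{\sqrt{n_l}}+b^{(l)}\mathbf 1^*\Big)\in\mathbb R^{n_{l+1}\times m}.\tag{1}$$
Here $f$ acts entry-wise, and the bias vector $b^{(l)}$ is shared by all samples. We consider the regime in which $m$ and the widths are large and comparable.

For one hidden layer without bias, let $M=Y^{(1)}Y^{(1)*}/m$, $n_0/m\to\phi$ and $n_0/n_1\to\psi$. Pennington and Worah [23] found that the limiting Stieltjes transform of $M$ is a root of the quartic
$$\mathcal Q(z,g):=r-\Big(\theta_1-\frac{\theta_2}{\psi}r\Big)u-\frac{\theta_2(\theta_1-\theta_2)}{\psi}u^2,\qquad r=1+zg,\quad u=g\Big(1-\frac\phi\psi r\Big),\tag{2}$$
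where $\theta_1,\theta_2$ are Gaussian integrals of $f$. Louart, Liao and Couillet [18] treated deterministic data. Benigni and Péché [3] allowed non-Gaussian entries and a fixed number of layers, leaving open the case of growing depth. Piccolo and Schröder [24] derived (2) by the resolvent method for $\Im z>n_1^{-1/4+\epsilon}$. They also stated that it persists under a Gaussian bias with modified parameters. For Gaussian weights, Adlam, Levinson and Pennington [1] had obtained a different description of the bias case, by two coupled equations and without a rate.

For Gaussian weights, Lipschitz activations and fixed depth, the limiting spectrum was identified by Fan and Wang [12], and quantitative versions are in [8, 26]. For growing depth, linear networks are studied in [17], and batch-normalised networks much wider than the sample size in [16]. A fixed-point statement for a depth recursion based on [23] appears in [13].

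On the local side, Fan, Ma, Paquette and Wang [11] and Ma and Misiakiewicz [20] proved optimal local laws for independent vectors whose quadratic forms concentrate around a common covariance. Tracy–Widom limits followed in [6, 19]. Ma, Yu and Zhou [21] allow the norms of the vectors to have polynomially small relative fluctuations. These results do not cover (1), for two reasons. A random bias changes the covariance from neuron to neuron at order one. Moreover, the concentration hypothesis is verified there only for restricted activations, or for Lipschitz activations of concentrated vectors. For discontinuous functions of well-conditioned Gaussian vectors, see [28].

Section 2 contains our results, first without bias, then with bias, and then for multiple layers. To our knowledge, they give the first local law with a random rank-one bias, and the first quantitative spectral law for (1) at proportional width that is uniform in the depth. Section 3 presents the two main tools. One is a Hanson–Wright inequality for discontinuous features of arbitrary i.i.d. weights, in which the bias may depend on the weights. The other is a metric on spectral measures in which a layer acts as a contraction. The proofs are in the appendices.

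## 2 Model and main results

All hidden layers have width $n$. We assume $n_0/m=\phi+O(n^{-1/2})$ and $n_0/n=\psi+O(n^{-1/2})$ with $\phi,\psi>0$, and we put $\gamma=\psi/\phi$. The data, the weights and the biases form three independent i.i.d. families, whose laws are fixed and have moments of all orders. The data are centred with variance $\sigma_x^2>0$. The weights are centred with variance one, which can be arranged by rescaling $X$ and $f$. The law of the bias $b$ is otherwise arbitrary.

We assume that $f$ is a difference of two non-decreasing functions of polynomial growth, and that $f$ is not a.e. affine. Examples are $\tanh$, ReLU, sign and all non-linear polynomials. For $\xi\sim\mathcal N(0,1)$ and $v>0$, set
$$a_v(s)=\mathbf E f(s+\sqrt v\xi),\quad \tau_v(s)=\operatorname{Var}f(s+\sqrt v\xi),\quad \beta_v=(a_v')^2,\quad \alpha_v=\tau_v-v\beta_v.\tag{3}$$
These functions are smooth in $(v,s)$, with derivatives of polynomial growth in $s$. The Hermite expansion of $f$ shows that $\alpha_v>0$.

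Let $\mathbb H$ be the open upper half-plane and $g_\nu(z)=\int(\lambda-z)^{-1}d\nu(\lambda)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\epsilon B$ w.o.p. for every $\epsilon>0$.

**Theorem 2.1.** *Let $b=0$, $\theta_1=\tau_{\sigma_x^2}(0)$, $\theta_2=\sigma_x^2\beta_{\sigma_x^2}(0)$ and $g(z)=\frac1n\operatorname{Tr}(M-z)^{-1}$. For every $\epsilon>0$,*
$$\mathcal Q(z,g(z))\prec\frac1{\sqrt n}+\frac1{n\Im z}$$
*uniformly in $\epsilon\le|z|\le1/\epsilon$ and $\Im z\ge n^{-1+\epsilon}$.*

The domain includes all edges and cusps other than the origin. The scale $n^{-1}$ is that of the eigenvalue spacing in the bulk.

### 2.1 Additive bias case

Let $\pi$ be the law of a pair $(\alpha,\beta)\in(0,\infty)\times[0,\infty)$ with moments of all orders. Let $\nu$ be a law on $[0,\infty)$ with mean in $(0,\infty)$. For $\omega\in\mathbb H$ and $h=(h_0,h_1)\in\mathbb H^2$, define
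$$\begin{gathered}t=\frac{-1}{\omega+\gamma(\alpha h_0+\beta h_1)},\qquad k_0=\mathbf E\,\alpha t,\qquad k_1=\mathbf E\,\beta t,\\ N(\lambda)=\frac{-1}{\omega+k_0+\lambda k_1},\qquad F_j(h)=\int\lambda^jN\,d\nu\quad(j=0,1).\end{gathered}\tag{4}$$
The system $h=F(h)$ is that of [1], with each neuron centred and written in the variable $\omega=\sqrt z$. By Lemma 3.3 it has a unique solution, and $h_0(\omega)=\omega g_{T_\pi\nu}(\omega^2)$ for a law $T_\pi\nu$ on $[0,\infty)$. We call $T_\pi$ the *layer map*.

The *bulk* of $T_\pi\nu$ is the set of $x>0$ such that, along some sequence $\omega\to\sqrt x$, the solution $(h,k)$ has a finite limit with $\Im h_0>0$. By the same lemma, the bulk is open and carries all the mass of $T_\pi\nu$ in $(0,\infty)$.

Put $K_l=Y^{(l)*}Y^{(l)}/n$ and $g_l(z)=\frac1m\operatorname{Tr}(K_l-z)^{-1}$. The non-zero eigenvalues of $K_1$ are those of $\frac mnM$. We say that $K_l$ *obeys the local law* $\nu$ if
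$$g_l(z)-g_\nu(z)\prec\frac1{\sqrt n}+\frac1{n\Im z}\tag{5}$$
holds uniformly on compact subsets of $\mathbb H$, and uniformly on $\{\Re z\in I,\ n^{-1+\epsilon}\le\Im z\le1\}$ for every $\epsilon>0$ and every compact subset $I$ of the bulk.

Let $\nu_0$ be the Marchenko–Pastur law with mean $\sigma_x^2$ and ratio $1/\phi$. Let $\pi_0$ be the law of $(\alpha_{\sigma_x^2}(b),\beta_{\sigma_x^2}(b))$.

**Theorem 2.2.** *The matrix $K_1$ obeys the local law $\nu_1=T_{\pi_0}\nu_0$. If $\tau_{\sigma_x^2}(b)$ is not a.s. constant, then $\operatorname{Var}g_1(z)\ge c/n$ for some $z\in\mathbb H$, some $c>0$ and all large $n$. Thus the term $n^{-1/2}$ in (5) is optimal.*

**Remark 2.3.** Take $\sigma_x=1$. The equation stated in [24, Theorem 2.5] describes the law obtained by replacing $\pi_0$ with the point mass at its mean. By (8) below, the variance of $\nu_1$ exceeds the variance of that law by $\gamma\operatorname{Var}\tau_1(b)$. The statement therefore fails whenever $\tau_1(b)$ is not constant. This is the case for both $f=x^3$, where $\tau_1(s)=15+36s^2+9s^4$, and $f=\tanh$, where $0<\tau_1(s)\to0$ as $s\to\infty$. The discrepancy comes from higher cumulants within one row of $Y$, which are of order one. The outlier found in [24] is confirmed below.

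### 2.2 Multiple layers

Starting from $v_0=\sigma_x^2$ and $c_0=0$, and with $\xi$ independent of $b$, define
$$s_l^\circ=b+\sqrt{c_l}\,\xi,\qquad v_{l+1}=\mathbf E\,\tau_{v_l}(s_l^\circ),\qquad c_{l+1}=\mathbf E\,a_{v_l}(s^\circ_l)^2,\qquad \nu_{l+1}=T_{\pi_l}\nu_l,$$
where $\pi_l$ is the law of $(\alpha_{v_l}(s_l^\circ),\beta_{v_l}(s_l^\circ))$. The scalar part of this recursion is the mean-field recursion of [25]. In particular, $q_l=v_l+c_l$ satisfies $q_{l+1}=\Phi_1(q_l)$, where $\Phi_1(q)=\mathbf Ef(b+\sqrt q\xi)^2$. For growing depth we assume:

**(S)** $(v_l,c_l)$ converges to a limit $(v_\infty,c_\infty)$ with $v_\infty>0$ and $|\Phi_1'(v_\infty+c_\infty)|<1$.

Under (S), we define $\pi_\infty$ from $(v_\infty,c_\infty)$ in the same way.

Condition (S) holds in the chaotic phase of [25]. Indeed, suppose that $q=\sigma_x^2$ satisfies $\Phi_1(q)=q$, $|\Phi_1'(q)|<1$ and $\mathbf Ef'(b+\sqrt q\xi)^2>1$. By Mehler's formula, $c_l\mapsto c_{l+1}$ is increasing and convex on $[0,q]$, and it fixes $q$ with slope greater than one. Hence $c_l$ converges to a limit below $q$. For $f=\operatorname{sign}$ we have $\Phi_1\equiv1$ and the slope is infinite, so (S) holds for every bias law and every $\sigma_x$.

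**Theorem 2.4.** *For every fixed $l\geq1$, the matrix $K_l$ obeys the local law $\nu_l$. Under (S), the following hold for every $D>0$.*

*(i) Simultaneously for all $1\le l\le n^D$, and uniformly for $z$ in compact subsets of $\mathbb H$,*
$$g_l(z)-g_{\nu_l}(z)\prec n^{-1/2},\qquad \lambda_1(K_l)=mc_l+O_\prec(\sqrt n),\qquad\lambda_2(K_l)\prec1,$$
*where $\lambda_1\ge\lambda_2$ are the two largest eigenvalues. For fixed $l$ this holds without (S).*

*(ii) The map $T_{\pi_\infty}$ has a unique fixed point $\nu_\infty$. Moreover, $g_{\nu_l}\to g_{\nu_\infty}$ exponentially fast in $l$, locally uniformly on $\mathbb H$.*

*(iii) Simultaneously for all $(\log n)^2\le l\le n^D$, the matrix $K_l$ obeys the local law $\nu_\infty$.*

Piccolo and Schröder argued that under a Gaussian bias no activation keeps the Marchenko–Pastur law from layer to layer. We can now decide this question for every bias law.

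**Corollary 2.5.** *The law $\nu_{l+1}$ is a Marchenko–Pastur law of ratio $\gamma$ if and only if $\pi_l$ is a point mass with $\beta=0$. If the support of $b$ has an accumulation point in $\mathbb R$, this happens for no $l$, and $\nu_\infty$ is not such a law either.*

Thus their conclusion is correct, although under (S) a different law is preserved at large depth. The conclusion does not extend to discrete biases. Take $\sigma_x=1$, $b=\pm b_0$ and $f=C(\mathrm{He}_4-2b_0^2\mathrm{He}_2+b_0^4)$, where $\mathrm{He}_k$ are the monic Hermite polynomials and $C$ is chosen so that $\tau_1(b_0)=1$. Then $a_1(s)=C(s^2-b_0^2)^2$, and all $\nu_l$ with $l\ge1$ equal the same Marchenko–Pastur law.

## 3 Outline of proof of Theorems 2.1, 2.2 and 2.4

We use three standard properties of $\prec$.

- A bound $A\prec B$ is equivalent to $|A|\le n^{o(1)}B$ w.o.p., with a deterministic $o(1)$. We may therefore condition on earlier layers and regard their $\prec$ bounds as deterministic.
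- For variables whose moments are polynomially bounded in $n$, bounds with $\prec$ pass to moments.
- By a net argument, a bound that is uniform in finitely many parameters, with polynomial ranges and Lipschitz constants, holds for all their values at once. Random values may then be substituted.

Write $\langle A\rangle=\frac1m\operatorname{Tr}A$, and let $\nu_A$ be the empirical spectral law of $A$. Call $V\in\mathbb R^{n'\times m}$, with $n'\asymp n$, *$v$-flat* if all entries of $V$ and of $V^*V-vI$ are $O_\prec(n^{-1/2})$.

**Proposition 3.1 (Quadratic forms).** *Let $V$ be deterministic and $v$-flat, with $v\asymp1$. Let $w\in\mathbb R^{n'}$ be a vector of i.i.d. weights, and let $s\prec1$ be any real random variable, possibly depending on $w$. Put $y=f(s\mathbf 1+V^*w)-a_v(s)\mathbf 1$. Then, for deterministic vectors $e$,*
$$e^*\big(y-a_v'(s)V^*w\big)\prec|e|.\tag{6}$$
*If also $\|V\|\prec1$, then, for deterministic matrices $A$,*
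$$y^*Ay-\operatorname{Tr}A\big(\alpha_v(s)+\beta_v(s)V^*V\big)\prec\|A\|_F.\tag{7}$$

To apply this, we split off the part common to all samples:
$$U_l:=Y^{(l)}/\sqrt{n_l}=u_l\mathbf 1^*+V_l,\qquad u_0=0,\qquad u_l=U_l\mathbf 1/m\quad(l\ge1).$$
A neuron of the next layer, with weights $w_i$ and bias $b_i$, sees the effective bias $s_i=b_i+u_l^*w_i$. This is why $s$ must be allowed to depend on $w$.

**Proposition 3.2 (Propagation).** *For fixed $l$, and uniformly in $l\le n^D$ under (S), the matrix $V_l$ is $v_l$-flat, $\|V_l\|\prec1$, and $\|u_l\|_\infty+\big||u_l|^2-c_l\big|\prec n^{-1/2}$.*

We compare laws of finite mean through
$$\Lambda_\nu(\omega)=\int\log\Big(1-\frac\lambda{\omega^2}\Big)d\nu(\lambda),\qquad d_\eta(\nu,\nu')=\sup_{\Im\omega>\eta}(\Im\omega)^2|\Lambda_\nu(\omega)-\Lambda_{\nu'}(\omega)|.$$
Since $|\lambda-\omega^2|\ge(\Im\omega)^2$, the metric $d_\eta$ is at most the Wasserstein distance $W_1$. Letting $\omega\to i\infty$ shows that it dominates the difference of the means. It controls Stieltjes transforms by Cauchy's estimate, because $\Lambda_\nu'(\omega)=-2\omega g_\nu(\omega^2)-2/\omega$.

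**Lemma 3.3 (Layer map).** *Let $\nu,\nu'$ have means $v,v'$, and put $\chi=\mathbf E\beta$.*

*(i) The system $h=F(h)$ has a unique solution in $\mathbb H^2$, and this solution defines a law $T_\pi\nu$ with mean $\mathbf E(\alpha+v\beta)$. If $\nu$ has finite variance, then*
$$\operatorname{Var}(T_\pi\nu)=\chi^2\operatorname{Var}(\nu)+\gamma\,\mathbf E(\alpha+v\beta)^2.\tag{8}$$

*(ii) For $\eta\ge0$ and any coupling of $\pi$ and $\pi'$,*
$$d_\eta(T_\pi\nu,T_{\pi'}\nu')\le\chi\,d_{\eta/\sqrt\chi}(\nu,\nu')+\mathbf E|\alpha-\alpha'|+v'\,\mathbf E|\beta-\beta'|,\tag{9}$$
*where the first term is zero if $\chi=0$.*

*(iii) The bulk is open and carries all the mass in $(0,\infty)$. If $\omega_0^2$ is in the bulk, with $\omega_0>0$, then the solution extends holomorphically to $\omega_0$, with $h(\omega_0)\in\mathbb H^2$. Near $(h(\omega_0),\omega_0)$, the map $F$ is holomorphic, and $t$ and $N$ are bounded uniformly in $\alpha,\beta,\lambda\ge0$. At this point $I-F'$ is invertible, and $\Im k_1>0$ unless $\chi=0$.*

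The resolvent analysis uses only the following structure, which we call a *layer*. The matrix $S\ge0$ is deterministic, with $\|S\|\prec1$ and $\langle S\rangle\asymp1$. The functions $\alpha>0$ and $\beta\ge0$ are smooth, with derivatives of polynomial growth. The law $\pi$ is that of $(\alpha,\beta)(s^\circ)$, where $s^\circ$ has moments of all orders. The pairs $(y_i,s_i)_{i\le n}$ are i.i.d., with polynomially bounded moments and $s_i\prec1$, and they satisfy
$$y_i^*Ay_i-\operatorname{Tr}AC_i\prec\|A\|_F,\qquad C_i:=\alpha(s_i)+\beta(s_i)S,\tag{H1}$$
$$\frac1n\sum_i\varphi(s_i)-\mathbf E\varphi(s^\circ)\prec n^{-1/2}.\tag{H2}$$
Here $A$ is deterministic, and (H2) is uniform over functions $\varphi$ that obey a given polynomial bound together with their first three derivatives. We put $\widetilde K=\frac1n\sum_iy_iy_i^*$.

**Proposition 3.4 (One step).** *For every layer and every fixed $\eta_0>0$, we have $d_{\eta_0}(\nu_{\widetilde K},T_\pi\nu_S)\prec n^{-1/2}$.*

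Under (S), the factors $\chi_l=\mathbf E\beta_{v_l}(s^\circ_l)$ converge to
$$\chi_\infty=1-\mathbf E_{\pi_\infty}\alpha/v_\infty<1,$$
because $v_\infty=\mathbf E_{\pi_\infty}(\alpha+v_\infty\beta)$. By (9), the one-step errors then sum as a geometric series. In the bulk, the system (4) depends on its input only through the mean and the Stieltjes transform away from $[0,\infty)$. A global law for one layer therefore suffices for a local law in the next.

## 4 Conclusion

We have obtained the spectrum of random networks with bias down to the optimal scale, for general weights and discontinuous activations, and under (S) at polynomial depth. Our results do not cover the local behaviour at the origin, nor the edges in the presence of bias or of several layers. Growing depth in the ordered and critical phases, where $v_\infty=0$, also remains open.

## Broader impact

This work is a mathematical study of untrained networks, and we foresee no direct societal effects.

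## A Proof of the main theorems

### A.1 Derivation of the self-consistent equation

Consider a layer. Let $\eta=\Im\omega$ and $G=\omega(\widetilde K-\omega^2)^{-1}$, and let $G^{(i)}$ be the same matrix with $y_i$ removed. The spectral theorem gives $\|G\|\le1/\eta$ and $\Im G\ge\eta GG^*$. Define
$$\hat h_j=\langle S^jG\rangle,\qquad x_i=\frac{-1}{\omega+y_i^*G^{(i)}y_i/n},\qquad Z_i(B)=\big\langle BG^{(i)}(y_iy_i^*-C_i)\big\rangle,$$
$$\hat k=\frac1n\sum_ix_i\big(\alpha(s_i),\beta(s_i)\big),\qquad\hat N=-(\omega+\hat k_0+\hat k_1S)^{-1}.$$
Let $t_i$ be $t$ from (4), evaluated at $\hat h$ and $(\alpha,\beta)(s_i)$. The Sherman–Morrison formula gives
$$G-G^{(i)}=\frac{x_i}nG^{(i)}y_iy_i^*G^{(i)},\qquad Gy_i=-\omega x_iG^{(i)}y_i,\qquad\|G-G^{(i)}\|_1\le\frac1\eta.\tag{10}$$
The trace-norm bound follows from $|x_i|^{-1}\ge\eta|G^{(i)}y_i|^2/n$.

By (10), $I+\omega G=G\widetilde K/\omega=-\frac1n\sum_ix_iG^{(i)}y_iy_i^*$. Add $\frac1n\sum_i x_iGC_i$ to both sides, multiply on the right by $\hat NB$, and take the trace. For every matrix $B$ we obtain
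$$\langle B(G-\hat N)\rangle=\frac1n\sum_ix_i\Big[Z_i(\hat NB)+\big\langle\hat NB(G^{(i)}-G)C_i\big\rangle\Big].\tag{11}$$
From (10) and $m/n=\gamma+O(n^{-1/2})$ we also get
$$\frac1{x_i}=\frac1{t_i}-\gamma Z_i(I)+O_\prec\Big(\frac1{n\eta}+\frac{|\hat h|+|Z_i(I)|}{\sqrt n}\Big).\tag{12}$$
Finally, (H1) gives, for deterministic $B$,
$$Z_i(B)\prec\|BG^{(i)}\|_F/n.\tag{13}$$
The matrix $\hat N$ and the function $t$ are random only through the parameters $\hat k$ and $\hat h$. By a net argument we may therefore insert them into (13) and (H2).

We will use the matrix Chernoff bound [27, Theorem 1.1] in the following form. If the $y_i$ are i.i.d. with $|y_i|^2\prec n$, then, after truncation, for each fixed $\epsilon>0$,
$$\|\widetilde K\|\le(1+\epsilon)\|\mathbf Ey_1y_1^*\|+O_\prec(1).\tag{14}$$
In particular, $\|\widetilde K\|\prec1$ in a layer.

### A.2 Proof of Proposition 3.4

Let $F$ and its fixed point $h$ refer to $(\pi,\nu_S)$. First let $\eta\ge\eta_0$ and $|\omega|\le2n$. The quantities $|x_i|$, $|t_i|$, $\|\hat N\|$ and $\|G^{(i)}\|$ are all at most $1/\eta$, and (10) gives $\|G-G^{(i)}\|_1\prec\eta^{-3}$. Hence (11) and (13) give $\hat h_j-\langle S^j\hat N\rangle\prec n^{-1/2}\eta^{-3}$. By (12) and (H2), $\hat k-k(\hat h)\prec n^{-1/2}\eta^{-1}$. Together,
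$$\varrho:=|\hat h-F(\hat h)|\prec n^{-1/2}\eta^{-3}.$$

We claim that $|\hat h-h|\prec\varrho$. Put $R=1+\|S\|$, and note that $\hat h$ and $h$ are bounded elements of $\mathbb H^2$.

Suppose that $|\omega|\ge C_1R$ for a large constant $C_1$. Since $|\omega t|\le1+C(\alpha+\beta)$, we have $|k(\hat h)-k(h)|\le C|\omega|^{-2}|\hat h-h|$. Thus
$$|F(\hat h)-F(h)|\le CR^2|\omega|^{-2}|\hat h-h|\le\tfrac12|\hat h-h|,$$
which proves the claim in this case.

If $|\omega|\le C_1R$, we use the hyperbolic distance, as in [2]. Let
$$\mathsf D=\max_j\frac{|\hat h_j-h_j|}{(\Im\hat h_j\,\Im h_j)^{1/2}}.$$
The inequality $|x-x'|\le\mathsf D(\Im x\,\Im x')^{1/2}$ is preserved by $x\mapsto-1/x$ and by adding $\omega$. By Cauchy–Schwarz it is also preserved by positive linear combinations. Since $\Im(k_0+\lambda k_1)\le CR$, adding $\omega$ to $k_0+\lambda k_1$ gains a factor $1-c/R$. Therefore
$$|F_j(\hat h)-h_j|\le(1-c/R)\,\mathsf D\,\big(\Im F_j(\hat h)\,\Im h_j\big)^{1/2}.$$
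Moreover, $\Im F_j\ge\eta\int\lambda^j|N|^2d\nu_S\ge cR^{-2}$. It follows that
$$\mathsf D\le CR^2\varrho+(1-c/R)(1+CR^2\varrho)\mathsf D.$$
Hence $\mathsf D\le CR^3\varrho$ w.o.p., and the claim is proved.

For $|\omega|\ge n$ we use instead
$$\Big|\Lambda_\nu(\omega)+\omega^{-2}\int\lambda\,d\nu\Big|\le\frac{\int\lambda^2d\nu}{2|\omega|^2\eta^2}.$$
The means of $\nu_{\widetilde K}$ and $T_\pi\nu_S$ differ by $O_\prec(n^{-1/2})$, by (H1) with $A=I$ and (H2). Their second moments are $O_\prec(1)$, by (14) and (8). This gives the required bound for $|\omega|\ge n$.

For $|\omega|<n$, the derivative of $\Lambda_{\nu_{\widetilde K}}-\Lambda_{T_\pi\nu_S}$ is $-2(\hat h_0-h_0)\prec n^{-1/2}\eta^{-3}$. Integrating it from $\omega+in$ to $\omega$ completes the proof. ∎

### A.3 The equation at the optimal scale

**Lemma A.1.** *Consider a layer and a law $\nu$ such that $d_{\eta_0}(\nu_S,\nu)\prec n^{-1/2}$ for every $\eta_0>0$. Suppose that $\pi$ and $\nu$ do not depend on $n$, and let $F$ refer to $(\pi,\nu)$. Let $\mathcal B\subset\mathbb C^2$ be a closed ball and $\mathcal U$ a closed disc centred on $\mathbb R$. Assume:*

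*(a) On $\mathcal B\times\mathcal U$, $t$ is bounded uniformly in $s$, $N$ is bounded on $\operatorname{spec}S\cup\operatorname{supp}\nu$, and $\int\lambda^jN\,d(\nu_S-\nu)\prec n^{-1/2}$ for $j=0,1$.*

*(b) We have $|h-F(h)|\ge c$ on $\partial\mathcal B\times\mathcal U$, and the solution $h(\omega_1)$ is interior to $\mathcal B$ for some $\omega_1\in\mathcal U\cap\mathbb H$.*

*Then, uniformly in $\omega\in\mathcal U$ with $\eta\ge n^{-1+\epsilon}$, we have $\hat h\in\mathcal B$ w.o.p. and*
$$\hat h-F(\hat h)\prec\mathcal E:=n^{-1/2}+(n\eta)^{-1}.$$

*Proof.* Put $\Psi=(n\eta)^{-1/2}$.

*Step 1: a weak bound.* Work on the event $\hat h\in\mathcal B$. There $\|G\|_F^2\le m\Im\hat h_0/\eta\le Cn^2\Psi^2$. By (10), the same holds after removing boundedly many rows. Hence $Z_i(B)\prec\Psi\|B\|$. By (12) and (a),
$$x_i=t_i+\gamma t_i^2Z_i(I)+O_\prec(\mathcal E).\tag{15}$$
Now (H2) gives $\hat k=k(\hat h)+O_\prec(\Psi)$, so $\|\hat N\|\le C$. Then (11) and (a) give $\hat h-F(\hat h)\prec\Psi$, simultaneously in $\omega$. By (b), w.o.p. $\hat h$ never meets $\partial\mathcal B$.

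At $\omega_1$, Section A.2 shows that $\hat h$ is close to the solution for $\nu_S$. The latter converges to $h(\omega_1)$ by compactness and uniqueness, since $\nu_S\to\nu$ weakly and the means converge. The domain of $\omega$ is connected, so w.o.p. $\hat h\in\mathcal B$ throughout.

*Step 2: fluctuation averaging.* We adapt the scheme of [10, 11] to show that
$$\frac1n\sum_i\varphi(s_i)Z_i(B)\prec\mathcal E\tag{16}$$
for deterministic $\varphi$ of polynomial growth and deterministic $B$ with $\|B\|\prec1$. Put $\Xi_i=\varphi(s_i)(y_iy_i^*-C_i)$ and $\bar\Xi=\mathbf E\Xi_i$.

Taking expectations in (H1) with $A=\bar\Xi^*$ gives $\|\bar\Xi\|_F\prec1$; a similar bound is used in [21]. Thus $\langle\bar\Xi B\hat N\rangle\prec n^{-1/2}$. Apply (11) to $\bar\Xi B$, and use (13) with $\|\hat N\bar\Xi BG^{(i)}\|_F\prec1/\eta$. This gives $\langle\bar\Xi B(G-\hat N)\rangle\prec\Psi^2$. By (10), we conclude that $\langle BG^{(i)}\bar\Xi\rangle\prec\mathcal E$.

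It remains to average the centred terms $\langle BG^{(i)}(\Xi_i-\bar\Xi)\rangle$. Expand the $p$-th absolute moment of their average, for $p$ even, as a sum over $i_1,\dots,i_p$. Let $\mathcal I$ be the set of these indices. For $J\subset\mathcal I$, let $G_J$ be $G$ with the rows in $\mathcal I\setminus J$ removed. Define $\Delta_L$ by $G_J=\sum_{L\subset J}\Delta_L$. Then $\Delta_L$ does not depend on the rows in $\mathcal I\setminus L$.

Let $Y_J$ have rows $y_j^*$, $j\in J$. The Woodbury identity reads
$$G_J=G_\emptyset-\tfrac1nG_\emptyset Y_J^*\big(\omega+\tfrac1nY_JG_\emptyset Y_J^*\big)^{-1}Y_JG_\emptyset.$$
By (H1), $|G_\emptyset y_j|\prec n\Psi$. The matrix being inverted has off-diagonal entries $O_\prec(\Psi)$ and diagonal entries $-1/t_j+O_\prec(\Psi)$. Expand its inverse around the diagonal as a sum over paths. For $L\ne\emptyset$, the matrix $\Delta_L$ collects the paths with vertex set exactly $L$, and these have at least $|L|-1$ steps. Hence $\|\Delta_L\|_F\prec n\Psi^{|L|+1}$, which also holds for $L=\emptyset$. For $i\notin L$, (H1) yields
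$$\langle B\Delta_L(\Xi_i-\bar\Xi)\rangle\prec\Psi^{|L|+1}.$$

Insert $G^{(i_a)}=\sum_{L_a\subset\mathcal I\setminus\{i_a\}}\Delta_{L_a}$ in each of the $p$ factors. Suppose that exactly $r$ indices occur once among the $i_a$. A term has zero expectation unless each of these lies in some $L_a$, and in that case it is $O_\prec(\Psi^{p+r})$. There are $O(n^{(p+r)/2})$ such tuples. Their total contribution is $O_\prec(n^{-(p-r)/2}\Psi^{p+r})=O_\prec(\Psi^{2p})$. This proves (16).

*Step 3.* Combining (15), (16) and (H2) gives $\hat k=k(\hat h)+O_\prec(\mathcal E)$. In (11) we may replace $x_i$ by $t_i$ at the cost $O_\prec(\Psi^2)$, so (16) gives $\hat h_j=\langle S^j\hat N\rangle+O_\prec(\mathcal E)$. Assumption (a) completes the proof. ∎

### A.4 Proof of Theorems 2.4 and 2.2

Condition on $Y^{(l)}$, and put
$$S=S_l=V_l^*V_l,\qquad s_i=b_i+u_l^*w_i,\qquad y_i=f(s_i\mathbf 1+V_l^*w_i)-a_{v_l}(s_i)\mathbf 1.$$
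This is a layer with law $\pi_l$. Indeed, Propositions 3.1 and 3.2 give (H1). Lindeberg replacement gives
$$|\mathbf E\varphi(s_i)-\mathbf E\varphi(s_l^\circ)|\le C\big(\|u_l\|_\infty+\big||u_l|^2-c_l\big|\big),\tag{17}$$
and (H2) follows from Rosenthal's inequality.

We have $S_{l+1}=P\widetilde KP$ with $P=I-\mathbf{11}^*/m$. By interlacing, $W_1(\nu_{S_{l+1}},\nu_{\widetilde K})\le\|\widetilde K\|/m$. Also, $Y^{(l+1)}$ differs from the matrix with rows $y_i^*$ by a matrix of rank at most one, so
$$|\omega g_{l+1}(\omega^2)-\hat h_0|\le C/(n\eta).\tag{18}$$

*Part (i).* Let $e_l(\eta)=d_\eta(\nu_{S_l},\nu_l)$. The rows of $X$ have independent entries, so they satisfy (H1) with $(\alpha,\beta)=(\sigma_x^2,0)$. Proposition 3.4, with $n_0$ in place of $n$, gives $e_0(\eta)\prec n^{-1/2}$. By (9),
$$e_{l+1}(\eta)\le\chi_l\,e_l(\eta/\sqrt{\chi_l})+d_\eta(\nu_{S_{l+1}},T_{\pi_l}\nu_{S_l}).$$
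The last term is $O_\prec(n^{-1/2})$ by Proposition 3.4, and a union bound makes this simultaneous in $l\le n^D$.

Under (S), $\chi_j\cdots\chi_{l-1}\le C\kappa^{l-j}$ for some $\kappa<1$. When we iterate, the argument of $d$ therefore stays above $\eta/\sqrt C$, and the errors are summable. Thus
$$\max_{l\le n^D}d_\eta(\nu_{S_l},\nu_l)\prec n^{-1/2}\qquad\text{for each fixed }\eta>0.\tag{19}$$
For fixed $l$, the same bound holds without (S). Together with (18), it gives the estimate on $g_l$. Finally, $\lambda_2(K_l)\le\|V_l\|^2$ and $\big|\lambda_1(K_l)^{1/2}-\sqrt m|u_l|\big|\le\|V_l\|$, so Proposition 3.2 gives the eigenvalue estimates.

*Part (ii).* By (9), $T_{\pi_\infty}$ contracts $d_0$ by the factor $\chi_\infty<1$, which gives uniqueness. The iterates of $\delta_{v_\infty}$ have mean $v_\infty$, so they are tight and the logarithm in $\Lambda$ is uniformly integrable. They are Cauchy in $d_0$, and hence converge in $d_0$ to a fixed point.

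The parameters $(v_l,c_l)$ converge exponentially fast (Appendix B). By (9),
$$d_0(\nu_{l+1},\nu_\infty)\le\chi_ld_0(\nu_l,\nu_\infty)+Ce^{-cl},$$
which gives exponential convergence of $\nu_l$.

*The local laws.* For fixed $l$, take $(\pi,\nu)=(\pi_l,\nu_l)$. For $l\ge(\log n)^2-1$, take $(\pi,\nu)=(\pi_\infty,\nu_\infty)$. In the second case, passing to the limiting parameters changes (H1), (H2) and (19) by less than any power of $n$.

Let $\omega_0^2$ be in the bulk. By Lemma 3.3(iii), we can choose a small ball $\mathcal B$ about $h(\omega_0)$, and then a small disc $\mathcal U$ about $\omega_0$, such that (b) holds and
$$|h-h(\omega)|\le C|h-F(h)|\qquad\text{on }\mathcal B\times\mathcal U.$$
The same lemma gives the boundedness in (a). If $\chi=0$, then $N$ is constant in $\lambda$, and the last condition in (a) concerns only the means. Otherwise
$$N(\lambda)=-\frac{1}{k_1(\lambda-\tilde z)},\qquad\tilde z=-\frac{\omega+k_0}{k_1},\tag{20}$$
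where $\tilde z$ stays in a compact subset of $\mathbb C\setminus[0,\infty)$. The condition then follows from (19).

Lemma A.1 now gives $\hat h-h(\omega)\prec\mathcal E$. Cover $\sqrt I$ by finitely many such discs, use (18), and use part (i) away from the real axis. This proves (5), both for fixed $l$ and in part (iii).

*The variance bound.* In the first layer $s_i=b_i$, and the matrix determinant lemma gives
$$\operatorname{Tr}G-\operatorname{Tr}G^{(1)}=\tfrac12\partial_\omega\log(\omega x_1).$$
This quantity is bounded by $1/\eta$. By (12) and Section A.2, it converges in probability to $\frac12\partial_\omega\log(\omega t)$, where $t$ is evaluated at $b_1$ and at the solution for $(\pi_0,\nu_0)$.

As $\omega\to i\infty$, we have $-\omega t=1+\gamma\tau_{\sigma_x^2}(b_1)\omega^{-2}+o(\omega^{-2})$. By analyticity, the limit is a non-constant function of $b_1$ for some $\omega$ in the open first quadrant. Since $G^{(1)}$ is independent of $b_1$,
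$$\operatorname{Var}\operatorname{Tr}G\ge n\operatorname{Var}\mathbf E[\operatorname{Tr}G\mid b_1]\ge cn.$$
By (18), $\operatorname{Var}g_1(\omega^2)\ge c/n$. ∎

### A.5 Proof of Theorem 2.1

By rescaling, assume $\sigma_x=1$. Now $\alpha=\theta_1-\theta_2>0$, $\beta=\theta_2$ and $t$ are scalars. Fix any $\omega_0>0$. We verify the assumptions of Lemma A.1 at $\omega_0$.

The exact solution satisfies $1+\omega t=\gamma(1+\omega h_0)$, so $t$ is bounded near $\omega_0$ by (24) below. It is also bounded away from zero. Indeed, $t\to0$ would make $N$ bounded on the compact set $\operatorname{supp}\nu_0$, hence $h$ bounded, which contradicts the definition of $t$. By (23) below, $\int|N|^2d\nu_0\le C$.

Hence $(h,t)$ converges along some sequence $\omega\to\omega_0$, and we call the limit of $h$ the point $h^\circ$. By Fatou's lemma, the limiting $N$ is square integrable. But $\int|\lambda-x|^{-2}d\nu_0(\lambda)=\infty$ for every $x\in\operatorname{supp}\nu_0$. So $N$ has no pole on the support, $F$ is holomorphic near $(h^\circ,\omega_0)$, and $h^\circ$ is a fixed point.

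By eigenvalue rigidity [5, Theorem 2.10], the spectrum of $S_0=X^*X/n_0$ lies w.o.p. in any fixed neighbourhood of $\operatorname{supp}\nu_0$. Thus $g_{\nu_{S_0}}-g_{\nu_0}$ is holomorphic and bounded near any compact subset of the complement of the support. It is $O_\prec(n^{-1/2})$ at any fixed distance from $\mathbb R$. The sub-mean value inequality for the logarithm of its modulus extends this bound to such compact subsets. By (20), condition (a) holds; if $\beta=0$, only the means are involved.

For $(h,\omega)$ near $(h^\circ,\omega_0)$, put $\mathsf p=1+\omega F_0(h)$ and $\mathsf u=tF_0(h)$. By (20), the Marchenko–Pastur equation
$$\phi^{-1}\tilde z\,g_{\nu_0}(\tilde z)^2+(\tilde z+\phi^{-1}-1)g_{\nu_0}(\tilde z)+1=0$$
becomes the first of the following relations, which is immediate if $\beta=0$:
$$\mathsf p+(\alpha+\beta)\mathsf u-\phi^{-1}\beta\,\mathsf u(\mathsf p+\alpha\mathsf u)=0,\qquad1+\omega t=\gamma\mathsf p+O(|h-F(h)|).\tag{21}$$
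The second relation follows from $\mathsf p=-t(\alpha F_0+\beta F_1)$.

For a fixed point at $\omega_0$, (21) is a polynomial equation in $t$ with constant term $1/\gamma$, and $t$ determines $h$. So $h^\circ$ is an isolated fixed point, and (b) holds for small $\mathcal B$ and $\mathcal U$.

Lemma A.1 now gives $\hat h-F(\hat h)\prec\mathcal E$. Take $h=\hat h$ and $z=\omega^2n/m$. We have $1+zg(z)=\frac mn(1+\omega^2g_1(\omega^2))$. In the notation of (2), relations (18) and (21) therefore give
$$\gamma\mathsf p=r+O_\prec(\mathcal E),\qquad\gamma\mathsf u=-u+O_\prec(\mathcal E).$$
Multiplying the first relation of (21) by $\gamma$, and using $\phi\gamma=\psi$, yields $\mathcal Q(z,g)\prec\mathcal E$.

Finitely many discs cover the part of the domain near the real $\omega$-axis. On the remaining compact subset of $\mathbb H$, apply (21) to the exact solution and use Theorem 2.4(i). Since $\eta\ge c\Im z$, the theorem follows. ∎

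## B Proof of Proposition 3.2

*Entries.* Let $Q=U_l^*U_l$, and put
$$\varepsilon_l=\max_j|Q_{jj}-q_l|,\qquad\varepsilon_l'=\max_{j\ne k}|Q_{jk}-c_l|,\qquad\mu_l=\max_{k,j}|(U_l)_{kj}|.$$
All three are $O_\prec(n^{-1/2})$ for $l=0$.

Let $\Phi_2(q,q',c)=\mathbf Ef(b+\xi_1)f(b+\xi_2)$, where $(\xi_1,\xi_2)$ is centred Gaussian with variances $q,q'$ and covariance $c$. Differentiating the Gaussian density shows that $\Phi_1$ and $\Phi_2$ are smooth at non-degenerate covariances. We have $\Phi_2(q_l,q_l,c_l)=c_{l+1}$, and Gaussian integration by parts gives $\partial_c\Phi_2(q_l,q_l,c_l)=\chi_l$. Under (S), the Jacobian of $(q_l,c_l)\mapsto(q_{l+1},c_{l+1})$ at the limit is thus triangular, with spectral radius below one. In particular, the convergence in (S) is exponential.

Condition on $U_l$, and suppose that $\varepsilon_l+\varepsilon_l'$ is below a small constant. Then the $2\times2$ principal submatrices of $Q$ are uniformly non-degenerate. By Rosenthal's inequality, the entries of $Y^{(l+1)}$ have bounded moments of every order. So $\mu_{l+1}\prec n^{-1/2}$, and each entry of $U_{l+1}^*U_{l+1}$ is within $O_\prec(n^{-1/2})$ of its mean.

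After truncation to an interval of length $n^{o(1)}$, the function $f$ is a signed mixture of indicators of half-lines, of total mass $O_\prec(1)$. The Berry–Esseen theorem in dimension at most two [4] bounds the Gaussian approximation error on convex sets by a constant times the sum of the standardised third moments, which here is $O(\mu_l)$. Hence the means above equal $\Phi_1(Q_{jj})$ and $\Phi_2(Q_{jj},Q_{kk},Q_{jk})$, up to $O_\prec(\mu_l)$. Therefore
$$\begin{aligned}\varepsilon_{l+1}&\le(|\Phi_1'(q_l)|+C\varepsilon_l)\varepsilon_l+O_\prec(n^{-1/2}+\mu_l),\\ \varepsilon'_{l+1}&\le(\chi_l+C\varepsilon_l')\varepsilon_l'+C\varepsilon_l+O_\prec(n^{-1/2}+\mu_l).\end{aligned}$$

Under (S), both linear coefficients are eventually below a constant less than one. A union bound and induction give $\varepsilon_l+\varepsilon_l'+\mu_l\prec n^{-1/2}$ for all $l\le n^D$, and in particular the smallness assumption persists. For $l\ge1$ we have
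$$V_l^*V_l=PQP,\qquad|u_l|^2=\mathbf 1^*Q\mathbf 1/m^2,\qquad V_l^*u_l=PQ\mathbf 1/m.$$
This gives flatness, the bounds on $u_l$, and $|V_l^*u_l|\prec1$.

*Operator norm.* Let $y_i,s_i$ be as in Section A.4, and drop the indices $i$ and $l$. Estimate (6) requires only flatness. For a unit vector $e$ and fixed $\epsilon>0$, it gives
$$\mathbf E(e^*y)^2\le(1+\epsilon)\,\mathbf E\big[\varphi(u^*w)(w^*Ve)^2\big]+O_\prec(1),\qquad\varphi(x)=\mathbf E\beta_{v_l}(b+x).$$
Taylor expansion in $w_j$ and $w_k$ gives, for $j\ne k$,
$$\mathbf E\varphi(u^*w)w_j^2=\mathbf E\varphi(u^*w)+O(\|u\|_\infty),\qquad\mathbf E\varphi(u^*w)w_jw_k=u_ju_k\big(\mathbf E\varphi''(u^*w)+O(\|u\|_\infty)\big).$$
With (17), this shows that $\mathbf E[\varphi(u^*w)ww^*]\le(\chi_l+o(1))I+Cuu^*$. Since $|V^*u|\prec1$, the bound (14) yields, for every fixed $\epsilon>0$,
$$\|V_{l+1}\|^2\le\|\widetilde K\|\le(\chi_l+\epsilon)\|V_l\|^2+O_\prec(1).$$
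The last term depends only on the entry-wise bounds already proved. Also $\|V_0\|\prec1$ by (14). Iterating with $\chi_\infty+\epsilon<1$ completes the proof. For fixed $l$, no contraction is needed in either part. ∎

## C Proofs of auxiliary results

*Proof of Lemma 3.3.* (i) Let $\eta=\Im\omega$. For $h\in\mathbb H^2$ we have $|t|,|N|\le1/\eta$ and $\Im F_j\ge\eta\int\lambda^j|N|^2d\nu\ge c(\omega)$. So $F$ maps $\mathbb H^2$ holomorphically into a compact subset of $\mathbb H^2$. By the Earle–Hamilton theorem [9], used in this way in [15], it is a strict contraction in the Carathéodory metric. Thus there is a unique fixed point, $I-F'$ is invertible there, and the solution is holomorphic in $\omega$.

Uniqueness gives $h(-\bar\omega)=-\overline{h(\omega)}$, and $\omega h_0\to-1$ as $\omega\to i\infty$. Hence $h_0$ is the Stieltjes transform of a symmetric law. We define $T_\pi\nu$ as the image of this law under squaring.

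Put $\tau=\alpha+v\beta$. Along the imaginary axis, $t=-\omega^{-1}-\gamma\tau\omega^{-3}+o(\omega^{-3})$. By dominated convergence,
$$h_0=-\frac1\omega-\frac{\mathbf E\tau}{\omega^3}-\frac{\gamma\mathbf E\tau^2+\int(\mathbf E\alpha+\chi\lambda)^2d\nu}{\omega^5}+o(\omega^{-5}).$$
If $\nu$ has only a first moment, the expansion holds up to $o(\omega^{-3})$. This gives the mean and (8). We also record that the solution satisfies
$$1+\omega h_0=-(h_0k_0+h_1k_1)=\gamma^{-1}(1+\omega\mathbf Et).\tag{22}$$

(ii) Consider the log-determinant functional (compare [14])
$$\mathcal F=\int\log\frac{\omega+k_0+\lambda k_1}\omega\,d\nu+\frac1\gamma\mathbf E\log\frac{\omega+\gamma(\alpha h_0+\beta h_1)}\omega+h_0k_0+h_1k_1.$$
Its partial derivatives in $h$ and $k$ vanish at the solution. By (22), its $\omega$-derivative there is $-2h_0-2/\omega$. It tends to zero at $i\infty$, so $\mathcal F=\Lambda_{T_\pi\nu}(\omega)$.

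Interpolate linearly from $\nu$ to $\nu'$, and then from $\pi$ to $\pi'$. The solution is continuous along these segments, and smooth in their interiors by the implicit function theorem. By stationarity, only the explicit dependence of $\mathcal F$ on $\nu$ and $\pi$ contributes to its derivative.

Along the first segment, the derivative is zero if $\chi=0$. Otherwise it equals
$$\Lambda_{\nu'}(\tilde\omega)-\Lambda_\nu(\tilde\omega),\qquad\tilde\omega=\sqrt{\omega+k_0}\,\sqrt{-1/k_1}\in\mathbb H.$$
Since $\Im t\ge|t|^2\Im\omega$, Cauchy–Schwarz gives $|k_1|^2\le\chi\,\mathbf E\beta|t|^2\le\chi\Im k_1/\Im\omega$. In other words, $\Im(-1/k_1)\ge\Im\omega/\chi$. For $x,x'\in\mathbb H$, concavity of $\log\sin$ gives $\Im(\sqrt x\sqrt{x'})\ge(\Im x\,\Im x')^{1/2}$. Hence
$$\Im\tilde\omega\ge\Im\omega/\sqrt\chi,$$
which yields the first term of (9).

Along the second segment, the derivative is the integral of $\gamma^{-1}\log(\omega+\gamma(\alpha h_0+\beta h_1))$ against $\pi'-\pi$. The partial derivatives of this function in $\alpha$ and $\beta$ are bounded by $(\Im\omega)^{-2}$ and $v'(\Im\omega)^{-2}$. This yields the other two terms.

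(iii) Taking imaginary parts gives $\Im h_0\ge\Im k_0\int|N|^2d\nu$ and $\Im k_0\ge\gamma\Im h_0\,\mathbf E\alpha^2|t|^2$, and similarly for $h_1,k_1$. Therefore
$$\gamma\,\mathbf E\alpha^2|t|^2\int|N|^2d\nu\le1,\qquad\gamma\,\mathbf E\beta^2|t|^2\int\lambda^2|N|^2d\nu\le1,\tag{23}$$
where the second inequality is needed only if $\chi>0$. By (22) and Cauchy–Schwarz,
$$|1+\omega h_0|\le2/\sqrt\gamma.\tag{24}$$
So $T_\pi\nu$ is absolutely continuous on $(0,\infty)$. The functions $h_j,k_j$ have non-negative imaginary part, and hence finite boundary values almost everywhere. It follows that the bulk carries all the mass in $(0,\infty)$.

At a bulk point, let $(h,k)$ be the limit in the definition. Since $\alpha>0$, taking imaginary parts shows in turn that $\Im k_0>0$, that $\Im h_1>0$, and that $\Im k_1>0$ unless $\chi=0$. Hence, near $(h,\omega_0)$, we have $|t|\le C/(1+\alpha+\beta)$ and $|N|\le C$. So $F$ is holomorphic there and $h=F(h)$. Its Jacobian acts by
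$$(F'x)_j=\gamma\int\mathbf E\big[\lambda^j(Nt)^2(\alpha+\lambda\beta)(\alpha x_0+\beta x_1)\big]d\nu.$$
Since $\omega_0$ is real, the same formula with $|Nt|^2$ in place of $(Nt)^2$ maps $\Im h$ to itself.

Suppose that $F'x=x$, normalised so that $\max_j|x_j|/\Im h_j=1$. For a maximising $j$, the triangle inequality must be an equality. As $\alpha>0$, this forces $|x_0|=\Im h_0$. Equality for $j=0$ then forces $Nt$ to be real almost everywhere. But
$$-1=\omega_0t+\gamma\int(\alpha+\lambda\beta)Nt\,d\nu,$$
so $t$ would be real, contradicting $\Im t>0$. Thus $I-F'$ is invertible.

The implicit function theorem gives a holomorphic solution near $\omega_0$ with values in $\mathbb H^2$. By uniqueness, it extends $h(\omega)$. In particular, the bulk is open. ∎

*Proof of Corollary 2.5.* A Marchenko–Pastur law of ratio $\gamma$ has variance $\gamma$ times its squared mean. By (8), all $\nu_l$ have finite positive variance, and
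$$\operatorname{Var}(\nu_{l+1})-\gamma v_{l+1}^2=\chi_l^2\operatorname{Var}(\nu_l)+\gamma\operatorname{Var}_{\pi_l}(\alpha+v_l\beta).$$
This vanishes only if $\beta=0$ and $\alpha$ is constant. Conversely, in that case (4) is the Marchenko–Pastur equation. If $\nu_\infty$ were a Marchenko–Pastur law of ratio $\gamma$, the same argument would apply to it.

Finally, $a_v'$ is entire. If it vanishes on a set with an accumulation point, then $a_v$ is constant, and so $f$ is a.e. constant. This is excluded. ∎

## D Concentration inequality

We prove Proposition 3.1. Rescale so that $v=1$, and put $\zeta=V^*w$ and $S=V^*V$. Choose $R=n^{o(1)}$ with $R\ge\log n$, such that $|s|$ and all $|\zeta_j|$ are at most $R$ w.o.p. Replacing $f$ by $f\mathbf 1_{[-2R,2R]}$ causes errors smaller than any power of $n$. Then $f=f_+-f_-$ with $f_\pm$ non-decreasing, and the measure $\mathfrak m=df_++df_-$ has mass $O_\prec(1)$. The function $f^2$ has the same property.

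Fix a small $\epsilon>0$ and put $\delta=n^{-1/2+\epsilon}$. Let $f_\delta$ be the convolution of $f$, at scale $\delta$, with an even Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$. Since $|\hat f(\mathbf t)|\prec(1+|\mathbf t|)^{-1}$, we have $\|\hat f_\delta\|_1\prec1$.

Fix a deterministic $s_0\in[-R,R]$. We prove (6) and (7), up to a factor $n^{2\epsilon}$, simultaneously for all $s$ with $|s-s_0|\le\delta$. A union bound over a $\delta$-net then gives the proposition, since $\epsilon$ is arbitrary.

*Step 1: Edgeworth expansion.* Let $J$ be an index set of bounded size, and let $V_J$ consist of the corresponding columns of $V$. Let $\varphi_J$ be the characteristic function of $(\zeta_j)_{j\in J}$. For $|\mathbf t|\le C/\delta$, flatness gives $\|V_J\mathbf t\|_\infty=o(1)$ and $|V_J\mathbf t|=(1+o(1))|\mathbf t|$. Hence
$$|\varphi_J(\mathbf t)|\le e^{-|\mathbf t|^2/4}.\tag{25}$$
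In the same range, for each fixed $L$,
$$\varphi_J(\mathbf t)=e^{-|\mathbf t|^2/2}\mathcal P_J(\mathbf t)+O_\prec(n^{-L/2})e^{-|\mathbf t|^2/8}.$$
Here $\mathcal P_J$ is a polynomial with bounded coefficients, whose degree is at most a number $r_L$ depending only on $L$. For $|\mathbf t|\le\log n$, this follows by Taylor expansion of $\log\varphi_J$ and of the exponential. For larger $|\mathbf t|$, both main terms are negligible by (25). For $L=2$, with $\kappa_3=\mathbf Ew_1^3$, we may take
$$\mathcal P_J=1-\tfrac12\mathbf t^*(V_J^*V_J-I)\mathbf t-\tfrac{i\kappa_3}6\sum_k(V_J\mathbf t)_k^3.$$

Let each $H_j(x)$ be a polynomial in $x$ and $f_\delta(s_0+x)$, of bounded degree and with coefficients $O_\prec(1)$. Fourier inversion gives
$$\mathbf E\prod_{j\in J}H_j(\zeta_j)=\mathbf E\Big[\mathcal P_J(-i\partial)\prod_{j\in J}H_j\Big](\boldsymbol\xi)+O_\prec(n^{-L/2}),\tag{26}$$
where $\boldsymbol\xi$ is a standard Gaussian vector. To justify this, cut off the powers of $x$ smoothly outside $[-R,R]$, which changes both sides negligibly. The resulting functions have Fourier $L^1$-norm $O_\prec(1)$, and their Fourier mass outside $[-C/\delta,C/\delta]$ is smaller than any power of $n$.

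*Step 2: removing the jumps.* Put
$$\rho_j=\int\big(1+\delta^{-2}(s_0+\zeta_j-x)^2\big)^{-1}\mathfrak m(dx).$$
By monotonicity of $f_\pm$, we have $|f(s+\zeta_j)-f_\delta(s_0+\zeta_j)|\le C\rho_j$ whenever $|s-s_0|\le\delta$. The same inequality with $\xi$ in place of $\zeta_j$ shows that $a_1(s)$ and $a_1'(s)$ are within $O_\prec(\delta)$ of $\mathbf Ef_\delta(s_0+\xi)$ and $\mathsf a:=\mathbf E\xi f_\delta(s_0+\xi)$, respectively. Hence
$$y=\tilde y+r,\qquad\tilde y_j=f_\delta(s_0+\zeta_j)-\mathbf Ef_\delta(s_0+\xi),\qquad r_j\prec\rho_j+\delta.$$

The function $(1+x^2)^{-1}$ is at most a constant times $x^{-2}\sin^2x+(x-\pi/2)^{-2}\cos^2x$, which is integrable and has compactly supported Fourier transform. By (25), $\mathbf E\prod_{j\in J}\rho_j\prec\delta^{|J|}$. Since also $\rho_j\le\mathfrak m(\mathbb R)$, expanding moments gives
$$\sum_j|e_j|(\rho_j+\delta)\prec n^\epsilon|e|.\tag{27}$$

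In Steps 3 and 4 we show that
$$e^*(\tilde y-\mathsf a\zeta)\prec|e|,\qquad\tilde y^*A\tilde y-\mathsf a^2\operatorname{Tr}AS\prec\|A\|_F,\tag{28}$$
the second bound for $\|V\|\prec1$ and real symmetric $A$ with zero diagonal. The first bound and (27) give (6).

For (7) we may take $A$ real symmetric. Note that $e^*\zeta\prec|e|$ when $\|V\|\prec1$. Let $A_j$ be the $j$-th row of $A$. By (27) and (28), $(A\tilde y)_j\prec|A_j|$ and $(Ar)_j\prec n^\epsilon|A_j|$. Using (27) again, we get $y^*Ay-\tilde y^*A\tilde y\prec n^{2\epsilon}\|A\|_F$. Also $(\mathsf a^2-\beta_1(s))\operatorname{Tr}AS\prec n^\epsilon\|A\|_F$. This proves (7) for the off-diagonal part of $A$.

For the diagonal part, apply (6) to $f$ and to $f^2$. This gives $\sum_jA_{jj}(y_j^2-\tau_1(s))\prec\|A\|_F$, which suffices because $S_{jj}=1+O_\prec(n^{-1/2})$.

It remains to prove (28), and it is enough to do so in $L^p$ for each even $p$. Fix $p$. As in [7], split the Hermite expansion:
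$$\tilde y_j=\Pi(\zeta_j)+\Upsilon(\zeta_j),$$
where $\Pi$ contains the degrees $1,\dots,r_{4p}$ and $\Upsilon$ contains the higher degrees. We also write $\Pi$ and $\Upsilon$ for the corresponding vectors.

*Step 3: low degrees.* Apply (26) with $L=2$. Since $\mathbf E\Pi(\xi)=0$, for $j\ne k$ we get
$$\mathbf E\Pi_j\Pi_k=\mathsf a^2S_{jk}+\tfrac{\kappa_3}2\mathsf a\,\mathbf E\Pi''(\xi)\,(\Theta_{jk}+\Theta_{kj})+O_\prec(n^{-1}),\qquad\Theta=(V\circ V)^*V,\tag{29}$$
where $\circ$ is the entry-wise product. For the polynomial $\Pi(x)-\mathsf ax$, only the error term remains. Hence $\mathbf E|e^*(\Pi-\mathsf a\zeta)|^2\prec|e|^2$.

A polynomial of bounded degree in i.i.d. variables, whose law is fixed and has all moments, has $L^{p'}$-norm at most a constant times its $L^2$-norm. This holds for every $p'$, with a constant independent of the number of variables, by hypercontractivity [22, Section 3]. Thus $e^*(\Pi-\mathsf a\zeta)\prec|e|$.

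Now let $\|V\|\prec1$. Then $\|\Theta\|_F\le\|V\circ V\|_F\|V\|\prec1$, so (29) gives $\mathbf E\Pi^*A\Pi=\mathsf a^2\operatorname{Tr}AS+O_\prec(\|A\|_F)$. Replacing $w_k$ by an independent copy $w_k'$ changes $\Pi_j$ by
$$\Gamma_{jk}=\Pi'(\zeta_j)V_{kj}(w_k'-w_k)+O_\prec(n^{-1}).$$
In particular, $\|\Gamma\|\prec1$. The quadratic form changes by $2(\Gamma^*A\Pi)_k+(\Gamma^*A\Gamma)_{kk}$. Since $|A\Pi|\prec\|A\|_F$, the Efron–Stein inequality gives
$$\operatorname{Var}(\Pi^*A\Pi)\le C\,\mathbf E\big(|\Gamma^*A\Pi|^2+\|\Gamma^*A\Gamma\|_F^2\big)\prec\|A\|_F^2.$$
By hypercontractivity, $\Pi^*A\Pi-\mathsf a^2\operatorname{Tr}AS\prec\|A\|_F$.

*Step 4: high degrees.* All derivatives of $\Upsilon$ of order at most $r_{4p}$ have Gaussian mean zero. Consider a product of at most $2p$ coordinates of $\Upsilon$ and $\Pi$, in which some index occurs exactly once, and does so in a factor $\Upsilon$. By (26) with $L=4p$, its expectation is $O_\prec(n^{-2p})$. We call such products *negligible*.

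Expand $\mathbf E|e^*\Upsilon|^{2p}$. The negligible products contribute $O_\prec(|e|^{2p})$ in total. In all other products every index occurs at least twice, so they also contribute $O_\prec(|e|^{2p})$. Thus $\|e^*\Upsilon\|_{L^{2p}}\prec|e|$, which proves the first bound in (28).

For the second bound, it remains to estimate $\Upsilon^*A\Omega$, where $\Omega=2\Pi+\Upsilon$. We have
$$\mathbf E(\Upsilon^*A\Omega)^p=\sum_{j_1,\dots,j_p}\mathbf E\prod_{a=1}^p\Upsilon_{j_a}\Big(\sum_{k\notin J}A_{j_ak}\Omega_k+\sum_{k\in J}A_{j_ak}\Omega_k\Big),\qquad J=\{j_1,\dots,j_p\}.$$
Fix the pattern of coincidences among the $j_a$. For each $a$, choose either the whole first sum or one term $k_a\in J$ of the second. There are boundedly many such choices.

Suppose that some index occurs once among the $j_a$ and never among the $k_a$. Then expanding the first sums produces only negligible products. There are at most $m^{2p}$ of them, so their total is $O_\prec(\|A\|_F^p)$.

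Otherwise we apply Hölder's inequality. Each first sum has $L^{2p}$-norm $O_\prec(|A_{j_a}|)$. The term is therefore bounded, up to $O_\prec(1)$, by a product of $p$ factors of the form $|A_{j_a}|$ or $|A_{j_ak_a}|$. Each factor has $\ell^2$-norm $\|A\|_F$ in its indices. Since $A$ has zero diagonal, each summation index occurs in at least two different factors. Summing over the indices one at a time by Cauchy–Schwarz gives $O_\prec(\|A\|_F^p)$.

This proves (28), and with it Proposition 3.1. ∎
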